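\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bfe}{\mathbf{e}}
\renewcommand{\tilde}{\widetilde}

\title{A direct solution of a linear quadratic advertising model\\
with carryover effect and mean field terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Gozzi, Masiero and Rosestolato, 2024 (\cite{GMR}), for a mean field advertising problem with delay in the control. As in that theorem, the horizon is finite, the dynamics is linear with additive noise, the mean field terms are first moments, and the reward is linear in the goodwill and strictly concave quadratic in the unconstrained control. We take expectations, exchange two integrals and complete a square. The resulting identity solves at once the auxiliary problem of \cite{GMR} and the infinite dimensional form of the mean field problem, for every initial datum, and shows that the optimal control is unique. Neither It\^o's formula nor any approximation is used. The statement is that of \cite{GMR}, after the necessary correction of two misprints in the arXiv version: an extra factor $1/2$ and a missing discount factor.
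\end{abstract}

\textbf{Key words}: Optimal advertising; Mean field control; Delay in the control; Verification theorem.

\tableofcontents

\section{Introduction}

Dynamic models of advertising go back to \cite{VW} and \cite{NA}; the earlier literature is reviewed in \cite{FHS}. One speaks of a carryover effect when spending acts on the goodwill with a lag. This effect was studied in \cite{Hartl} in the deterministic case, and in \cite{GM,GMS} in the stochastic case, where the state equation is lifted to a Hilbert space following \cite{VK}.

Gozzi, Masiero and Rosestolato \cite{GMR} added mean field terms to the model and solved the planner's problem in a Linear Quadratic (LQ) case, meaning that the reward is linear in the state and quadratic in the control. Their main result, \cite[Theorem 4.3]{GMR}, gives the value function and an optimal control of an auxiliary infinite dimensional problem. From it they deduce an optimal control for the planner, \cite[Corollary 4.5]{GMR}.\footnote{All numbers and comments concerning \cite{GMR} refer to its arXiv version.}

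Their proof starts from an explicit solution of the Hamilton--Jacobi--Bellman (HJB) equation. Neither this solution nor the state process is regular enough for It\^o's formula. They therefore replace the generator by its Yosida approximations, solve the approximating state and HJB equations, apply It\^o's formula in the Hilbert space and pass to the limit. To return to the planner's problem they use Jensen's inequality and an equivalence between the delay equation and its lift, adapted from \cite{GM}. We know of no other proof of their theorem. Yosida approximation is also the tool for the related verification theorems \cite[Theorem 7]{GM}, without mean field terms, and \cite[Theorem 4.1]{RR}, for the mean field game. Recently, \cite{Fontana} treated advertising models with memory without any lift, by a change of measure and backward stochastic equations. That work assumes a compact control set, and its mean field part concerns the game.

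The aim of this note is to prove both results of \cite{GMR} by an elementary computation, which rests on two observations. First, the reward is linear in the state, so Fubini's theorem turns the objective into an integral involving the control alone, which can be maximized pointwise. This device is not ours: Boucekkine, Fabbri, Federico and Gozzi \cite[Section 3.1]{BFFG} rewrite in this way the objective of a deterministic pollution game, as an alternative to HJB equations. See also \cite[Section 6.1]{YA} for a related first variation argument for a stochastic Volterra equation. Second, the auxiliary problem and the planner's problem are both posed on pairs of controls $(u,z)$, with $z=u$ and $z=\E[u]$ respectively, and the computation only needs $\E[u]=\E[z]$. One classical completion of squares thus solves both problems, and no comparison between them is required. No result of \cite{GMR} is used.

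Here is the plan of the note.
\begin{itemize}
\item Section \ref{sec:formul} describes the planner's problem.
\item Section \ref{sec:reformul} recalls the infinite dimensional setting of \cite{GMR} and proves the link with the planner's problem, for which first moments suffice.
\item Section \ref{sec:LQ} contains the solution. After the definitions in Subsections \ref{ss:strategy} and \ref{ss:candidate}, where we also discuss the misprints, the whole proof of the verification theorem is in Subsection \ref{ss:ver}. Subsection \ref{ss:back} solves the planner's problem in terms of scalar functions.
\end{itemize}

\section{Formulation of the problem}\label{sec:formul}

Fix a horizon $T>0$ and a maximal delay $d>0$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with its augmented filtration. Let $\cU$ be the space of real progressively measurable processes $u$ with $\E\int_0^T u(s)^2ds<\infty$. If $u\in\cU$, the deterministic function $\E[u]\colon s\mapsto\E[u(s)]$, defined almost everywhere, is also in $\cU$.

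\begin{assumption}\label{ass}$\quad$
\begin{enumerate}
\item $a_0,a_1,b_0,\sigma,r\in\R$ and $b_1,\delta\in L^2([-d,0];\R)$;
\item $\alpha_0,\alpha_1,\beta_0,\beta_1,\lambda_0,\lambda_1\in\R$ and $\gamma_0,\gamma_1>0$.
\end{enumerate}
\end{assumption}

These are the hypotheses of the LQ case of \cite{GMR}, without the sign conditions on $b_0$ and $b_1$. For $t\in[0,T]$, $x\in\R$ and an advertising strategy $u\in\cU$, the goodwill $X=X^{t,x,u}$ solves on $[t,T]$
\begin{equation}\label{SDDE}
\begin{dcases}
dX(s)=\Big[a_0X(s)+a_1\E[X(s)]+b_0u(s)+\int_{-d}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),\\
X(t)=x,\qquad u(t+\xi)=\delta(\xi)\quad\text{for }\xi\in[-d,0).
\end{dcases}
\end{equation}
The last condition means that $\delta$ replaces the values of $u$ before time $t$. There is exactly one continuous solution bounded in mean square: taking expectations gives a linear ordinary differential equation for $\E[X]$, and once $\E[X]$ is known, \eqref{SDDE} is a standard linear stochastic equation.

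We set
\[
\tilde\alpha=(\alpha_0,-\alpha_1),\quad
\tilde\lambda=(\lambda_0,-\lambda_1),\quad
\tilde\beta=(\beta_0,\beta_1),\quad
\gamma=\gamma_0+\gamma_1,\quad
\bfe=(1,1).
\]
The revenue of a continuous path $\phi\colon[t,T]\to\R^2$ and the cost of a pair $(u,z)\in\R^2$ are
\begin{align*}
L_t(\phi)&\coloneqq\int_t^Te^{-r(s-t)}\langle\tilde\alpha,\phi(s)\rangle\,ds+e^{-r(T-t)}\langle\tilde\lambda,\phi(T)\rangle,\\
c(u,z)&\coloneqq\beta_0u+\gamma_0u^2+\beta_1z+\gamma_1z^2 .
\end{align*}
The planner's objective and value function are
\begin{equation}\label{J}
\begin{split}
J(t,x;u)&\coloneqq\E\Big[L_t\big((X,\E[X])\big)-\int_t^Te^{-r(s-t)}c\big(u(s),\E[u(s)]\big)\,ds\Big],\\
\overline V(t,x)&\coloneqq\sup_{u\in\cU}J(t,x;u).
\end{split}
\end{equation}

\section{Carryover effect: the problem in infinite dimension}\label{sec:reformul}

Let $H=\R^2\times L^2([-d,0];\R^2)$, with elements $y=(y_0,y_1)$ and the product inner product. We extend $y_1$ and $b_1$ by zero to $(-\infty,-d)$. The $C_0$-semigroup used in \cite[Section 3]{GMR} is
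\begin{equation}\label{semigroup}
e^{\theta A}y=\Big(e^{\theta A_0}y_0+\int_0^\theta e^{(\theta-\rho)A_0}y_1(-\rho)\,d\rho,\ \ y_1(\cdot-\theta)\Big),
\qquad
A_0=\begin{bmatrix}a_0&a_1\\0&a_0+a_1\end{bmatrix}.
\end{equation}
It is clear from the formula that these operators are strongly continuous in $\theta$ and uniformly bounded for $\theta\in[0,T]$. Define $B\colon\R^2\to H$ by $Bq=(b_0q,b_1(\cdot)q)$, and let $G=((\sigma,0),0)\in H$. For $t\in[0,T]$, $y\in H$ and $\tilde u=(u,z)\in\cU\times\cU$, the lifted state $Y=Y^{t,y,\tilde u}$ is defined on $[t,T]$ by
\begin{equation}\label{mild}
Y(s)=e^{(s-t)A}y+\int_t^se^{(s-\tau)A}B\tilde u(\tau)\,d\tau+\int_t^se^{(s-\tau)A}G\,dW(\tau).
\end{equation}
Since $e^{\theta A}G=e^{a_0\theta}G$, the last term is a real Wiener integral times the fixed vector $G$, and it has mean zero. The process $Y$ is continuous and bounded in mean square. The lifted objective is
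\begin{equation}\label{calJ}
\cJ(t,y;\tilde u)\coloneqq\E\Big[L_t(Y_0)-\int_t^Te^{-r(s-t)}c(\tilde u(s))\,ds\Big].
\end{equation}
By Fubini's theorem, $\E$ commutes with $L_t$ in \eqref{J} and \eqref{calJ}.

The next proposition is needed only in Subsection \ref{ss:back}. Its proof is the first moment version of the equivalence in \cite{VK} and \cite[Proposition 2]{GM}. Put
\[
\kappa\coloneqq a_0+a_1,\qquad
\eta(\xi)\coloneqq\int_{-d}^\xi b_1(\zeta)\delta(\zeta-\xi)\,d\zeta\quad(\xi\in[-d,0]),\qquad
y^x\coloneqq(x\bfe,\eta(\cdot)\bfe),
\]
and $\eta=0$ on $(-\infty,-d)$. The function $\eta$ is bounded by the Cauchy--Schwarz inequality, so $y^x\in H$.

\begin{proposition}\label{prop:link}
Under Assumption \ref{ass}, $J(t,x;u)=\cJ\big(t,y^x;(u,\E[u])\big)$ for all $t\in[0,T]$, $x\in\R$ and $u\in\cU$.
\end{proposition}

\begin{proof}
Let $\bar u=\E[u]$ and $Y=Y^{t,y^x,(u,\bar u)}$. The costs in \eqref{J} and \eqref{calJ} coincide, so it is enough to show that $\E[Y_0]=\E[X]\bfe$. Take expectations in \eqref{SDDE} and separate, in the delay term, the spending before time $t$ from the spending after it. Variation of constants gives
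\begin{equation}\label{meanX}
\E[X(s)]=e^{\kappa(s-t)}x+\int_t^se^{\kappa(s-\rho)}\Big[\eta(t-\rho)+b_0\bar u(\rho)+\int_t^\rho b_1(\tau-\rho)\bar u(\tau)\,d\tau\Big]d\rho .
\end{equation}
Since $A_0\bfe=\kappa\bfe$, for $h=(k\bfe,\psi(\cdot)\bfe)\in H$ with $k$ and $\psi$ scalar, \eqref{semigroup} gives
\begin{equation}\label{diag}
(e^{(s-\tau)A}h)_0=\Big(e^{\kappa(s-\tau)}k+\int_\tau^se^{\kappa(s-\rho)}\psi(\tau-\rho)\,d\rho\Big)\bfe .
\end{equation}
Now take expectations in \eqref{mild} and use \eqref{diag} with $h=y^x$ and with $h=B\bfe$. The first term of \eqref{mild} produces the terms of \eqref{meanX} containing $x$ and $\eta$, times $\bfe$. After exchanging the integrals in $\tau$ and $\rho$, the second produces those containing $b_0$ and $b_1$, times $\bfe$.
\end{proof}

\section{Solution of the problem in the Linear Quadratic (LQ) case}\label{sec:LQ}

\subsection{The strategy of solution}\label{ss:strategy}

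For $(t,y)\in[0,T]\times H$, the two value functions considered in \cite{GMR} are
\begin{equation}\label{values}
V(t,y)\coloneqq\sup_{u\in\cU}\cJ\big(t,y;(u,u)\big),\qquad
\cV(t,y)\coloneqq\sup_{u\in\cU}\cJ\big(t,y;(u,\E[u])\big).
\end{equation}
The first defines the auxiliary problem and the second the lifted mean field problem. In both, the pair $(u,z)$ satisfies
\begin{equation}\label{equalmeans}
\E[u(s)]=\E[z(s)]\qquad\text{for a.e. }s\in[t,T].
\end{equation}
We shall compute $\cJ$ on all pairs with this property.

\subsection{The explicit candidate}\label{ss:candidate}

For $t\in[0,T]$ and $y\in H$ define
\begin{align}
a(t)&\coloneqq e^{(T-t)(A^*-r)}(\tilde\lambda,0)+\int_0^{T-t}e^{\theta(A^*-r)}(\tilde\alpha,0)\,d\theta,\label{a}\\
u^*(t)&\coloneqq\frac{\langle B^*a(t)-\tilde\beta,\bfe\rangle}{2\gamma},\label{ustar}\\
b(t)&\coloneqq\gamma\int_t^Te^{-r(s-t)}u^*(s)^2\,ds,\qquad
v(t,y)\coloneqq\langle a(t),y\rangle+b(t),\label{v}
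\end{align}
where $e^{\theta(A^*-r)}=e^{-r\theta}(e^{\theta A})^*$. The control $u^*(s)$ is the one written $u^*(B^*a(s))$ in \cite{GMR}. It is deterministic and continuous, hence it belongs to $\cU$. By the definition of the adjoint, \eqref{a} says that $\langle a(\tau),h\rangle$ is the revenue of the free trajectory starting from $h$ at time $\tau$:
\begin{equation}\label{dual}
\langle a(\tau),h\rangle=L_\tau\big((e^{(\cdot-\tau)A}h)_0\big),\qquad\tau\in[0,T],\ h\in H.
\end{equation}

Formulas \eqref{a} and \eqref{v} are the variation of constants formulas for
\[
\dot a+(A^*-r)a+(\tilde\alpha,0)=0,\quad a(T)=(\tilde\lambda,0),\qquad
\dot b-rb+\gamma(u^*)^2=0,\quad b(T)=0,
\]
that is, for \cite[(4.15), (4.16)]{GMR}. This is the mild sense in which $v$ solves the HJB equation there. We shall not need this fact.

\medskip
\noindent\textbf{Misprints.} Our definitions correct two formulas of \cite{GMR}. If either is read literally, the inequality $v\ge V$ can fail.
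\begin{enumerate}
\item Formula (4.18) of \cite{GMR} for $b$ has an additional factor $\frac12$, which is incompatible with the equation (4.16) that it is meant to solve. Take $r=0$, $\tilde\alpha=\tilde\lambda=0$, $\beta_0=\beta_1=-2$ and $\gamma_0=\gamma_1=1$. Then $V(t,y)=(T-t)\max_{u\in\R}(4u-2u^2)=2(T-t)$, whereas the printed formula gives $v(t,y)=T-t$.
\item Formula (3.6) of \cite{GMR} for $\cJ$ omits the factor $e^{-r(T-t)}$ in the terminal reward. This factor appears in the planner's objective (2.3) there, and the HJB equation presupposes it. Take $a_0=a_1=b_0=0$, $b_1=0$, $\tilde\alpha=\tilde\beta=0$, $\tilde\lambda=y_0=(1,0)$, $y_1=0$, $r>0$ and $t<T$. Without the factor one would have $V(t,y)=1>e^{-r(T-t)}=v(t,y)$. The problem with undiscounted terminal reward is nevertheless covered by our results: for each fixed $t$, replace $\tilde\lambda$ by $e^{r(T-t)}\tilde\lambda$.
\end{enumerate}
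We also take $A$ to be the generator of the semigroup \eqref{semigroup} displayed in \cite{GMR}, whose formula for $Ay$ omits the term $y_1(0)$; compare \cite[(2.4)]{RR}. Finally, we read the stochastic integral in \cite[(3.2)]{GMR} as the usual convolution.

\subsection{Fundamental identity and verification theorem}\label{ss:ver}

\begin{proposition}\label{prop:id}
Under Assumption \ref{ass}, let $t\in[0,T]$, $y\in H$, and let $\tilde u=(u,z)\in\cU\times\cU$ satisfy \eqref{equalmeans}. Then
\begin{equation}\label{identity}
v(t,y)=\cJ(t,y;\tilde u)+\E\int_t^Te^{-r(s-t)}\Big[\gamma_0\big(u(s)-u^*(s)\big)^2+\gamma_1\big(z(s)-u^*(s)\big)^2\Big]ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar u=\E[u]$, so that $\E[\tilde u]=\bar u\,\bfe$ a.e.\ on $[t,T]$. Taking expectations in \eqref{mild},
\[
\E[Y_0(s)]=(e^{(s-t)A}y)_0+\int_t^s\bar u(\tau)\,(e^{(s-\tau)A}B\bfe)_0\,d\tau .
\]
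Apply $L_t$ to both sides. In the second term write $e^{-r(s-t)}=e^{-r(\tau-t)}e^{-r(s-\tau)}$, also for $s=T$, and exchange the integrals over $t\le\tau\le s\le T$. This is allowed because $\bar u$ is integrable and the other factors are bounded. By \eqref{dual} we obtain
\[
\E[L_t(Y_0)]=\langle a(t),y\rangle+\int_t^Te^{-r(\tau-t)}\,\bar u(\tau)\,\langle a(\tau),B\bfe\rangle\,d\tau .
\]
By \eqref{ustar}, $\langle a,B\bfe\rangle=\beta_0+\beta_1+2(\gamma_0+\gamma_1)u^*$. Since $\bar u=\E[u]=\E[z]$, at almost every time
\begin{align*}
\bar u\,\langle a,B\bfe\rangle-\E[c(u,z)]
&=\E\big[\gamma_0(2uu^*-u^2)+\gamma_1(2zu^*-z^2)\big]\\
&=\gamma(u^*)^2-\E\big[\gamma_0(u-u^*)^2+\gamma_1(z-u^*)^2\big].
\end{align*}
Multiply by $e^{-r(\tau-t)}$ and integrate over $\tau\in[t,T]$. The left side gives $\cJ(t,y;\tilde u)-\langle a(t),y\rangle$ and the term $\gamma(u^*)^2$ gives $b(t)$. This is \eqref{identity}.
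\end{proof}

For $z=u$, \eqref{identity} is the fundamental identity of \cite[Proposition 4.2]{GMR}, with the difference of the two Hamiltonians written as $\gamma(u-u^*)^2$. In the next statement, the assertions on $V$ in the first two items form \cite[Theorem 4.3]{GMR}, and those on $\cV$ imply \cite[Proposition 4.4]{GMR}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $v$ and $u^*$ be given by \eqref{a}--\eqref{v}, and set $\tilde u^*=(u^*,u^*)$. For every $(t,y)\in[0,T]\times H$:
\begin{enumerate}
\item $v(t,y)\ge V(t,y)$ and $v(t,y)\ge\cV(t,y)$;
\item the pair $(\tilde u^*,Y^{t,y,\tilde u^*})$ is optimal for both problems in \eqref{values}, and
\[
V(t,y)=\cV(t,y)=v(t,y)=\cJ(t,y;\tilde u^*);
\]
\item in either problem, every optimal $u$ equals $u^*$ almost everywhere on $\Omega\times[t,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
All pairs in \eqref{values} satisfy \eqref{equalmeans}, and $\tilde u^*$ is admissible for both problems because $u^*$ is deterministic. The last term of \eqref{identity} is nonnegative, and it vanishes exactly when $u=z=u^*$ almost everywhere on $\Omega\times[t,T]$.
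\end{proof}

\subsection{Back to the original problem}\label{ss:back}

We now obtain \cite[Corollary 4.5]{GMR}, together with uniqueness and with formulas that involve no operators. Define
\[
p(s)\coloneqq(\lambda_0-\lambda_1)e^{(\kappa-r)(T-s)}+(\alpha_0-\alpha_1)\int_0^{T-s}e^{(\kappa-r)\theta}\,d\theta\qquad\text{for }s\in[0,T],
\]
and $p(s)\coloneqq0$ for $s>T$.

\begin{corollary}
Under Assumption \ref{ass}, let $t\in[0,T]$ and $x\in\R$. Then $u^*$ is optimal for the planner's problem \eqref{J}, and it is the only optimal control up to null sets of $\Omega\times[t,T]$. Moreover,
\begin{align*}
u^*(s)&=\frac1{2\gamma}\Big(b_0\,p(s)+\int_{-d}^0e^{r\xi}\,p(s-\xi)\,b_1(\xi)\,d\xi-\beta_0-\beta_1\Big),\\
\overline V(t,x)&=p(t)\,x+\int_{-d}^0e^{r\xi}\,p(t-\xi)\,\eta(\xi)\,d\xi+\gamma\int_t^Te^{-r(s-t)}u^*(s)^2\,ds .
\end{align*}
\end{corollary}

\begin{proof}
By Proposition \ref{prop:link}, the planner's problem is the problem defining $\cV(t,y^x)$. Theorem \ref{thm:main} gives optimality, uniqueness and $\overline V(t,x)=v(t,y^x)$.

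For the formulas, note that $p(\rho)=L_\rho(e^{\kappa(\cdot-\rho)}\bfe)$ for $\rho\in[0,T]$. Insert \eqref{diag} into \eqref{dual} and exchange the integrals as before. For $h=(k\bfe,\psi(\cdot)\bfe)$ this gives
\[
\langle a(\tau),h\rangle=p(\tau)k+\int_\tau^Te^{-r(\rho-\tau)}p(\rho)\psi(\tau-\rho)\,d\rho
=p(\tau)k+\int_{-d}^0e^{r\xi}p(\tau-\xi)\psi(\xi)\,d\xi .
\]
Use this with $h=B\bfe$ in \eqref{ustar} and with $h=y^x$ in \eqref{v}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFFG} R. Boucekkine, G. Fabbri, S. Federico, F. Gozzi, \textit{A dynamic theory of spatial externalities}, Games Econom. Behav. 132 (2022), 133--165. Numbering as in arXiv:2112.10584.

\bibitem{FHS} G. Feichtinger, R. F. Hartl, S. P. Sethi, \textit{Dynamic optimal control models in advertising: recent developments}, Management Sci. 40 (1994), 195--226.

\bibitem{Fontana} N. Fontana, \textit{Optimal control and mean field games in weak formulation for stochastic Volterra equations}, arXiv:2612.22430.

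\bibitem{GM} F. Gozzi, C. Marinelli, \textit{Stochastic optimal control of delay equations arising in advertising models}, Stochastic partial differential equations and applications VII, Lect. Notes Pure Appl. Math. 245, Chapman \& Hall/CRC, 2006, 133--148. Numbering as in arXiv:math/0412403.

\bibitem{GMS} F. Gozzi, C. Marinelli, S. Savin, \textit{On controlled linear diffusions with delay in a model of optimal advertising under uncertainty with memory effects}, J. Optim. Theory Appl. 142 (2009), 291--321.

\bibitem{GMR} F. Gozzi, F. Masiero, M. Rosestolato, \textit{An optimal advertising model with carryover effect and mean field terms}, Math. Financ. Econ. 18 (2024), 413--427; arXiv:2402.01015.

\bibitem{Hartl} R. F. Hartl, \textit{Optimal dynamic advertising policies for hereditary processes}, J. Optim. Theory Appl. 43 (1984), 51--72.

\bibitem{NA} M. Nerlove, K. J. Arrow, \textit{Optimal advertising policy under dynamic conditions}, Economica 29 (1962), 129--142.

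\bibitem{RR} M. Ricciardi, M. Rosestolato, \textit{Mean field games incorporating carryover effects: optimizing advertising models}, arXiv:2403.00413.

\bibitem{VW} M. L. Vidale, H. B. Wolfe, \textit{An operations-research study of sales response to advertising}, Operations Res. 5 (1957), 370--381.

\bibitem{VK} R. B. Vinter, R. H. Kwong, \textit{The infinite time quadratic control problem for linear systems with state and control delays: an evolution equation approach}, SIAM J. Control Optim. 19 (1981), 139--153.

\bibitem{YA} S. Yakhlef, H. Ardjani, \textit{Explicit solution of infinite-horizon linear backward stochastic Volterra integral equations}, arXiv:2603.15479.

\end{thebibliography}
\end{document}
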